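# On Control Limits of Risk-Averse Optimal Stopping Problems with Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the optimal control limits of the one-armed Bayesian bandit under a nested, distribution-invariant coherent risk measure that is finite on some $L^p$, $p<\infty$, and is not the expectation. For exponential-family rewards and any compactly supported prior, a fixed-point condition on the support decides, boundary cases aside, whether the value of experimenting stays bounded as the horizon grows. For a smooth positive prior on an interval, rewards with a positive density on an interval, and a unique worst-case distribution, the optimal control limit lies at an asymptotically constant distance from the one-step look-ahead limit. The constant is the mean maximum of a random walk and does not depend on the prior. For Gaussian priors, unit-variance Gaussian rewards, and worst-case densities within $1\pm\varepsilon$, $\varepsilon\le1/4$, the undiscounted index equals $m-\kappa+1/(2\kappa n)$ up to $(3+\varepsilon/\kappa)/n$ at every state. Here $m$ and $n$ are the posterior mean and precision, and $\kappa$ is the risk premium. Finally, an index rule solves all discounted bandits with bounded, stochastically monotone projects if and only if the risk measure is comonotone.

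**Index Terms:** optimal stopping, coherent risk measures, control limit policy, Bayesian learning, Gittins index

## I. Introduction

Many stopping decisions are made while learning. A clinician trying a new treatment, or a firm trying a new supplier, sees results one at a time and must decide when to return to a known alternative. The standard model is the one-armed Bayesian bandit [2]. Its optimal policy has a control limit, and its break-even cost is the Gittins index, which solves the discounted problem with several projects [3].

Risk aversion is commonly introduced by nesting coherent risk measures, because this preserves dynamic programming (DP) [4]. Ren, Fu, and Marcus [1] developed a structural theory for the resulting stopping problems. They give conditions for control limit policies and observe that the limits move monotonically with the horizon and with risk aversion. They also reduce monotone problems to risk-neutral ones when the risk envelope has a minimal element; see also [5]. Their results identify the control limit itself when the state cannot leave the stopping region of the one-step look-ahead policy. A learning system can leave that region, since a good observation may redeem a project. The distance between the optimal and one-step look-ahead limits then measures how much the decision-maker is willing to experiment.

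In the risk-neutral case this distance is unbounded. With Gaussian rewards, $n$ observations, and horizon $T\gg n$, it is about $\sqrt{2n\log(T/n)}$ in units of cumulative reward [6], [7]. Likewise, the Gaussian Gittins index diverges as the discount factor tends to one [8]. A good project may be abandoned under discounting [9], but patience removes this error.

Less is known under risk or ambiguity aversion. Robust indices are studied in [10], [11], and are not optimal in general. Cohen and Treetanthiploet [12] prove an index theorem for nonlinear expectations under a relaxed notion of optimality and examine exploration numerically. An index heuristic for dynamic coherent risk appears in [13]. Li [14] studies indices with multiple priors, and Epstein and Ji [15] show that ambiguity can make it optimal to refuse costly information. To our knowledge, these works do not locate the long-horizon control limits under nested coherent risk.

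We show that these limits behave differently from the risk-neutral ones, however weak the risk aversion. The reason is that the worst-case distribution lowers future beliefs as well as the current reward. Our contributions are the following.

- **A criterion for bounded value.** For exponential families with compactly supported priors, the value stays bounded if every *self-confirming* parameter is unprofitable. It grows linearly at some states if a strictly self-confirming parameter is profitable (Theorem 1). Apart from the lowest parameter, self-confirming parameters occur only above gaps in the support.
- **The asymptotic control limit.** Under smoothness and uniqueness conditions, the distance between the optimal and one-step look-ahead limits converges to an explicit constant (Theorem 2).
- **An explicit Gaussian index.** For worst-case densities close to one, we give a formula for the undiscounted index with an error bound valid at every state (Theorem 3).
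- **Optimality of index policies.** For stochastically monotone projects, the index theorem holds exactly for comonotone risk measures (Theorem 4). Theorems 1–3 do not require comonotonicity.

Section II gives the model. Section III treats the growth of the value function, Section IV the control limits, and Section V several projects. Section VI concludes.

## II. Risk-Averse Optimal Stopping with Learning

Throughout, "increasing" and "decreasing" are meant in the weak sense.

### A. Coherent Risk Measures and Their Dual Representation

The same one-step risk measure $\rho$ is used in every period. The following assumption is in force throughout.

**Assumption 1.** $\rho$ is coherent, distribution-invariant, and real-valued on $L^p$ of an atomless probability space for some $p<\infty$. It is not the expectation.

We may take $p\ge2$, and we let $q$ be the conjugate exponent. We work with rewards and write $U(Z):=-\rho(-Z)$. Thus $U$ is monotone, superadditive, and positively homogeneous, and $U(Z+c)=U(Z)+c$. By Kusuoka's theorem [16], [17],
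$$
U(Z)=\min_{w\in\mathcal W}\int_0^1F_Z^{-1}(t)\,w(t)\,dt, \tag{1}
$$
where $\mathcal W$, the set of decreasing probability densities on $(0,1)$ in the risk envelope, is weakly compact in $L^q$. The measure $\rho$ is *comonotone* (additive on comonotone pairs) iff a single $w\in\mathcal W$ attains the minimum for all $Z$.

With $K:=\sup_{w\in\mathcal W}\|w\|_q$, we have
$$
|U(Z)-U(Z')|\le K\|Z-Z'\|_p. \tag{2}
$$
Write $E^wf(X):=\int_0^1 f(F_X^{-1}(t))w(t)\,dt$. For increasing $f$, (1) gives
$$
U(f(X))=\min_{w\in\mathcal W}E^wf(X). \tag{3}
$$
Since $\mathcal W$ contains a nonconstant density, Chebyshev's covariance inequality gives $U(Z)<EZ$ for every nonconstant $Z$.

### B. Optimal Stopping Problem Formulation

Given an unknown parameter $\theta$, a project yields independent rewards with law
$$
P_\theta(dx)=e^{\theta x-A(\theta)}\nu(dx),
$$
where $\nu$ is not concentrated at one point. Each period of operation costs $\lambda$, and stopping is free and final. The state $(n,s)$ records the number and the sum of past rewards, and we allow every real $s$. The posterior is proportional to $e^{\theta s-nA(\theta)}\pi(d\theta)$, where $\pi$ is the prior. Let $Q_{n,s}$ be the predictive law of the next reward.

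With $T$ periods remaining, the DP recursion is $V_0=0$ and
$$
C_{T+1}(n,s)=U\big(X-\lambda+V_T(n+1,s+X)\big),\qquad V_{T+1}=\max\{0,C_{T+1}\}, \tag{4}
$$
where $X\sim Q_{n,s}$. This is the model of [1] with stopping cost $\lambda n-s$ and no running cost. Its continuation loss is $-C_T$ and its one-step loss is $\lambda-r(n,s)$, where
$$
r(n,s):=U(X),\qquad X\sim Q_{n,s}.
$$
Except where Gaussian priors are specified, we assume the following.

**Assumption 2.** The support $\Theta$ of $\pi$ is a compact subset of the interior of $\{A<\infty\}$.

All predictive laws then have a common bound on $Ee^{\eta|X|}$ for some $\eta>0$.

**Lemma 1.** $C_T$ and $V_T$ are increasing in $s$ and $T$ and decreasing in $\lambda$.

*Proof.* The posterior increases with $s$ in the likelihood ratio order, and $P_\theta$ is stochastically increasing in $\theta$. Hence $Q_{n,s}$ is stochastically increasing in $s$. The claims follow from (3) and (4) by induction on $T$. ∎

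Consequently, continuing is optimal above the control limit
$$
\bar s_T(n):=\inf\{s:C_T(n,s)>0\},
$$
and stopping is optimal below it. The one-step look-ahead limit is $\bar s_1$. We write $V_\infty$, $C_\infty$, and $\bar s_\infty$ for the monotone limits as $T\to\infty$.

## III. Boundedness of the Value Function

### A. Self-Confirming Parameters

Let $u(\theta):=U(X)$ for $X\sim P_\theta$. This risk-adjusted mean is increasing in $\theta$ and is strictly below the true mean $A'(\theta)$. For a sample mean $x$, the maximum likelihood set is
$$
\hat\Theta(x):=\arg\max_{\theta\in\Theta}\{\theta x-A(\theta)\}.
$$

**Definition 1.** A parameter $\theta\in\Theta$ is *self-confirming* if $\theta\in\hat\Theta(u(\theta))$. It is *strictly self-confirming* if $\hat\Theta(u(\theta))=\{\theta\}$.

Such a parameter remains the best fit to data drawn from its own worst-case distribution. The notion is modeled on Berk–Nash equilibrium [18], although the statistical model here is correctly specified.

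Because $u(\theta)<A'(\theta)$, the function $\vartheta\mapsto\vartheta u(\theta)-A(\vartheta)$ has a negative derivative at $\theta$. It follows that $\min\Theta$ is self-confirming, and that every other self-confirming parameter is the upper endpoint of a gap in $\Theta$.

Define $\bar u(x):=u(\max\hat\Theta(x))$ and $x^\dagger:=\sup\{x:\bar u(x)\ge x\}$.

**Lemma 2.**

(i) If $n\to\infty$ and $s/n\to x$, then $u(\min\hat\Theta(x))\le\liminf r(n,s)\le\limsup r(n,s)\le\bar u(x)$.

(ii) $\bar u$ is increasing and right-continuous, and $\bar u(x^\dagger)=x^\dagger$. In particular, $x^\dagger=u(\theta^\dagger)$ for a self-confirming $\theta^\dagger$.

*Proof.* (i) The functions $\theta s/n-A(\theta)$ converge uniformly on $\Theta$, and every neighborhood of a point of $\Theta$ has positive prior mass. Hence every weak limit point of the posteriors is supported on $\hat\Theta(x)$. Along a convergent subsequence, the predictive laws converge weakly with bounded moments of all orders, so their quantile functions converge in $L^p$. The limit law lies stochastically between $P_{\min\hat\Theta(x)}$ and $P_{\max\hat\Theta(x)}$, and (1) gives the claim. The same reasoning shows that $u$ is continuous.

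(ii) The map $x\mapsto\max\hat\Theta(x)$ is increasing and upper semicontinuous, hence right-continuous. So is the bounded function $\bar u$. Monotonicity gives $\bar u(x^\dagger)\ge x^\dagger$. It then gives $\bar u(\bar u(x^\dagger))\ge\bar u(x^\dagger)$, so that $\bar u(x^\dagger)\le x^\dagger$. Take $\theta^\dagger=\max\hat\Theta(x^\dagger)$. ∎

Above $x^\dagger$, the worst-case distribution drags the sample mean down. The next lemma turns this drift into a bound that does not involve the horizon.

**Lemma 3.** Fix $x_0>x^\dagger$. There are constants $c,K_0,N_0>0$ and a function $\Psi$ with
$$
0\le\Psi(n,s)\le K_0(s-nx_0)_+^2/n
$$
such that, for all $B,D\ge0$, $n\ge N_0$, $s\in\mathbb R$, and $X\sim Q_{n,s}$,
$$
\begin{aligned}
U\big(X+B\Psi(n+1,s+D+X)\big)\le{}& r(n,s)+B\Psi(n,s+D)\\
&-\frac{Bc}{2}\min\Big\{\Big(\frac{s+D}{n}-x_0\Big)_+,1\Big\}+\frac{BK_0}{n}.
\end{aligned} \tag{5}
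$$

*Proof.* Put $x_2:=\max\{x_0,u(\max\Theta)\}+1$. There are $c\in(0,1]$ and $N_0$ such that
$$
r(n,nx)\le\min\{x,x_2\}-c\qquad(x\ge x_0,\ n\ge N_0). \tag{6}
$$
For $x\ge x_2$ this holds because $r\le u(\max\Theta)$. If it failed on $[x_0,x_2]$ for all $c$ and $N_0$, compactness and Lemma 2(i) would produce $x\ge x_0$ with $\bar u(x)\ge x$, contrary to $x_0>x^\dagger$.

Define
$$
\Psi(n,s):=\int_{x_0}^{x_2}(s-nz)_+\,\mu(z)\,dz,\qquad \mu(z):=e^{2(z-x_0)/c}.
$$
The quadratic bound holds because $\mu$ is bounded on $[x_0,x_2]$.

Let $x=(s+D)/n$, and let $\hat x$ be its projection onto $[x_0,x_2]$. Apply the inequality
$$
(a+b)_+\le a_++b\,\mathbf 1\{a>0\}+|b|\,\mathbf 1\{|a|\le|b|\}
$$
with $a=n(x-z)$ and $b=X-z$. The last indicator confines $z$ to an interval of length $O((1+|X|)/n)$. Therefore, for a constant $K_1$,
$$
\Psi(n+1,s+D+X)\le\Psi(n,s+D)+\int_{x_0}^{\hat x}(X-z)\mu(z)\,dz+\frac{K_1(1+X^2)}{n}.
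$$
The integral is an increasing affine function of $X$. By positive homogeneity, (2), and the uniform moment bound, the left side of (5) is at most
$$
r(n,s)+B\Psi(n,s+D)+B\int_{x_0}^{\hat x}\big(r(n,s)-z\big)\mu(z)\,dz+\frac{BK_0}{n}
$$
for a suitable $K_0$.

If $\hat x=x_0$, we are done. Otherwise $r(n,s)\le r(n,s+D)\le\hat x-c$ by (6). The $\mu$-weighted average of $\hat x-z$ over $[x_0,\hat x]$ is at most $c/2$, and $\mu\ge1$. The last integral is thus at most $-\frac c2(\hat x-x_0)$. Since $x_2-x_0\ge1$, (5) follows. ∎

### B. A Criterion for Bounded Value

In the next theorem, probabilities refer to the process started at $(0,0)$ with a fixed true parameter.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) Suppose $u(\theta)<\lambda$ for every self-confirming $\theta$. Then $V_\infty$ is finite at every state. Moreover, there is $N$ such that, under each true $\theta\in\Theta$, the probability that an optimal policy stops by time $N$ is bounded away from zero, uniformly over optimal policies and horizons $T>N$.

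(b) Suppose $u(\theta^*)>\lambda$ for some strictly self-confirming $\theta^*$. Then $\liminf_T V_T/T>0$ at some states. Suppose also that $w\ge\ell$ for some $\ell>0$ and all $w\in\mathcal W$. Then this linear growth holds at every state, and $\bar s_\infty\equiv-\infty$. In that case, under each true $\theta\in\Theta$ with $u(\theta)>\lambda$, the probability that an optimal policy stops before the horizon tends to zero as $T\to\infty$.

*Proof.* (a) By Lemma 2(ii), $x^\dagger<\lambda$. Also $\bar u(A'(\min\Theta))=u(\min\Theta)\le x^\dagger$. By right-continuity we can choose
$$
\max\{x^\dagger,A'(\min\Theta)\}<x_0<x_1\le x_0+1\quad\text{with}\quad\bar u(x_1)<\lambda.
$$
By Lemmas 1 and 2, there is $\eta>0$ such that $r(n,s)\le\lambda-2\eta$ for $s\le nx_1$ and large $n$. Choose $B$ with
$$
\tfrac{Bc}{2}(x_1-x_0)\ge|u(\max\Theta)-\lambda|+2\eta.
$$
Apply (5) with $D=0$, treating $s\le nx_1$ and $s>nx_1$ separately. For some $N$, all $n\ge N$, and all $s$, we obtain
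$$
U\big(X-\lambda+B\Psi(n+1,s+X)\big)\le B\Psi(n,s)-\eta.
$$
Induction on $T$ gives $V_T\le B\Psi$ and $C_T\le B\Psi-\eta$ for $n\ge N$. By (2) and (4), a quadratic bound in $s$ that is uniform in $T$ passes from $n+1$ to $n$. Hence $V_\infty$ is finite everywhere.

When $s\le Nx_0$, we have $\Psi(N,s)=0$, so stopping is strictly optimal at $(N,s)$. The measure $\nu$ charges $(-\infty,x_0]$ because $x_0>A'(\min\Theta)$. Thus the first $N$ rewards sum to at most $Nx_0$ with positive probability under each $\theta$.

(b) The set $\Theta\cap(-\infty,\theta^*)$ is compact, since it is empty or separated from $\theta^*$ by a gap. At $x=u(\theta^*)$, the parameter $\theta^*$ has strictly higher likelihood than every point of this set. The same then holds at some $x_1\in(\lambda,u(\theta^*))$. By Lemmas 1 and 2, there are $\eta>0$ and $N$ with
$$
r(n,s)\ge x_1+\eta\qquad(n\ge N,\ s\ge nx_1).
$$
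At these states, (2) and the inequality $e^{-z}\le1-z+z^2e^{|z|}$ give
$$
U\big(-e^{-t(X-x_1)}\big)\ge-1+t\eta-O(t^2)\ge-1
$$
for one small $t>0$ that does not depend on the state. Hence $\Phi(n,s):=1-e^{-t(s-nx_1)}$ satisfies $U(\Phi(n+1,s+X))\ge\Phi(n,s)$ there.

We claim that $V_T\ge\eta T\Phi$ for $n\ge N$. This is trivial if $T=0$ or $s\le nx_1$. For $s>nx_1$, superadditivity and the induction hypothesis give
$$
C_{T+1}\ge r-\lambda+\eta T\Phi\ge\eta(T+1)\Phi.
$$
This proves the claim and the first assertion.

If all $w\ge\ell$, then $U(Z)\ge\ell EZ$ for $Z\ge0$. Iterating (4) $j$ times gives
$$
V_{T+j}(n,s)\ge-j\sup|r-\lambda|+\ell^jE\,V_T(n+j,s+X_1+\dots+X_j),
$$
where the expectation is under the predictive law. Since $x_1<A'(\theta^*)$, the event $s+X_1+\dots+X_j>(n+j)x_1$ has positive probability for large $j$. So $V_T$, and with it $C_T$, grows linearly at every state.

Finally, let $S_n$ be the sum of the first $n$ rewards under a true $\theta$ with $u(\theta)>\lambda$. By Lemma 2(i), $r(n,S_n)\to u(\theta)$ almost surely (a.s.). Since $C_k\ge r-\lambda$ for all $k\ge1$, stopping can be optimal only at a finite set of times that does not depend on $T$. At each of these times, $C_{T-n}(n,S_n)\to\infty$. Thus, a.s., no stop occurs once $T$ is large. ∎

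The theorem leaves out only the boundary cases in which $u(\theta)=\lambda$, or the likelihood has a tie, at a self-confirming $\theta$. The lower bound on $w$ holds for mean–CVaR and mean–semideviation with weight below one.

**Example 1.** Let $P_\theta=N(\theta,1)$, and let $\kappa:=\rho(\xi)>0$ for a standard normal $\xi$. Then $u(\theta)=\theta-\kappa$, and $\theta$ is self-confirming iff $\Theta$ does not meet $(\theta-2\kappa,\theta)$.

Let $\Theta$ be an equally spaced grid with $\min\Theta<\lambda+\kappa<\max\Theta$, and let $\rho$ be mean–CVaR with weight below one. If the mesh exceeds $2\kappa$, the probability of abandoning a profitable project vanishes as $T\to\infty$. If the mesh is below $2\kappa$, it stays bounded away from zero. Refining the prior therefore changes the long-run behavior abruptly. □

## IV. Location of the Optimal Control Limits

### A. Smooth Priors

When $\Theta$ is an interval, only $\min\Theta$ is self-confirming. We now determine the control limit up to $o(1)$ in this case.

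**Assumption 3.**

- $\Theta$ is an interval on which the prior has a positive, continuously differentiable density, also written $\pi$.
- $\nu$ has a Lebesgue density that is positive on an interval and zero elsewhere.
- $u(\theta_\lambda)=\lambda$ for an interior point $\theta_\lambda$ of $\Theta$.
- For $Z\sim P_{\theta_\lambda}$, the minimum in (1) is attained by a single $w^*$.

The last condition is a differentiability requirement on $\rho$. Given the second condition, it holds for every comonotone $\rho$ and for mean–semideviation.

Write $P:=P_{\theta_\lambda}$, let $F$ be its distribution function, and let $x_\lambda:=A'(\theta_\lambda)$ be its mean. The worst-case law $\tilde P(dx):=w^*(F(x))P(dx)$ has mean $\lambda<x_\lambda$. Let $R_k$ be the random walk with $R_0=0$ and independent steps distributed as $\tilde X-x_\lambda$, $\tilde X\sim\tilde P$. Define
$$
\gamma:=E\max_{k\ge0}R_k=\sum_{k\ge1}\frac{E(R_k)_+}{k}.
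$$
The second expression is Spitzer's identity [19, Ch. VIII].

**Theorem 2.** Under Assumptions 1–3, there is a constant $b$ such that $\bar s_1(n)=nx_\lambda+b+o(1)$ as $n\to\infty$, and
$$
\bar s_T(n)=nx_\lambda+b-\gamma+o(1)\qquad\text{as }\min\{n,T\}\to\infty,
$$
with $T=\infty$ allowed.

The optimal boundary is thus asymptotically a straight line parallel to the one-step look-ahead boundary. The prior affects $b$ but not $\gamma$, and the relative size of $n$ and $T$ plays no role. We first expand the one-step loss.

**Lemma 4.** Under Assumptions 1–3, there are $a>0$ and $b\in\mathbb R$ such that, as $n\to\infty$ and $y/n\to0$,
$$
n\big(r(n,nx_\lambda+y)-\lambda\big)=a(y-b)+o(1+|y|).
$$

*Proof.* **Step 1: near-minimizers.** Put $\phi_w(t):=\int_0^tw$. Suppose $w_k\in\mathcal W$ and $\int F^{-1}w_k\to\lambda$. By weak compactness and uniqueness, $w_k\to w^*$ weakly. Hence the concave functions $\phi_{w_k}$ converge pointwise to $\phi_{w^*}$. At each continuity point $t$ of $w^*$, their difference quotients between $t$ and any $t_k\to t$ therefore converge to $w^*(t)$. In particular,
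$$
\int F^{-1}w_k\to\lambda\quad\Longrightarrow\quad w_k\to w^*\ \text{almost everywhere}. \tag{7}
$$

**Step 2: differentiating $U$ in the law.** Let $dP_k=(1+g_k)\,dP$ be probability laws with distribution functions $F_k$ and with $\delta_k:=\|g_k\|_{L^{2p}(P)}\to0$. For every $w\in\mathcal W$,
$$
\Delta_k(w):=\int(F_k^{-1}-F^{-1})w=-\int\big[\phi_w(F_k(x))-\phi_w(F(x))\big]dx.
$$
Only $x$ with $0<F(x)<1$ contribute. Hölder's inequality gives
$$
|F_k-F|\le\delta_k\min\{F,1-F\}^{1-1/(2p)},\qquad \phi_w(t)\le Kt^{1/p}.
$$
Concavity gives $|\phi_w(t')-\phi_w(t)|\le|t'-t|\,\phi_w(t)/t$. The integrand is therefore bounded by $2K\delta_k\min\{F,1-F\}^{1/(2p)}$, which is integrable because $P$ has exponential tails.

Thus $\sup_w|\Delta_k(w)|=O(\delta_k)$, and Step 1 applies to minimizers $w_k$ for $P_k$. Writing $U(P_k)$ for the value of $U$ at the law $P_k$, we have
$$
\Delta_k(w_k)\le U(P_k)-\lambda\le\Delta_k(w^*).
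$$
Since $F$ is strictly increasing on $\{0<F<1\}$, the point $F(x)$ is a continuity point of $w^*$ for all but countably many such $x$. Dominated convergence, applied to both bounds after division by $\delta_k$, gives
$$
U(P_k)-\lambda=\mathcal D(g_k)+o(\delta_k),\qquad \mathcal D(g):=-\int w^*(F(x))\,E_P[g;X\le x]\,dx. \tag{8}
$$
The same estimates show that $\mathcal D$ is a bounded linear functional on mean-zero functions in $L^{2p}(P)$.

**Step 3: expanding the predictive law.** Put $x=x_\lambda+y/n$ and $m=A'(\theta)$, and let $\langle\cdot\rangle$ denote posterior expectation at $(n,nx)$. Outside any fixed neighborhood of $\theta_\lambda$, the posterior density is exponentially small in $n$. Integration by parts in $\theta$ gives, up to exponentially small boundary terms,
$$
n\langle(m-x)f\rangle=\langle f'+f\pi'/\pi\rangle.
$$
Taking $f=1$, $f=m-x$, and $f=(m-x)^3$ in turn yields
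$$
n\langle m-x\rangle\to\frac{\pi'}{\pi}(\theta_\lambda),\qquad n\langle(m-x)^2\rangle\to A''(\theta_\lambda),\qquad\langle(m-x)^4\rangle=O(n^{-2}).
$$

On a small neighborhood of $\theta_\lambda$, the map $m\mapsto dP_\theta/dP$ is three times continuously differentiable into $L^{2p}(P)$. Let $\ell_1$ and $\ell_2$ be its first two derivatives at $x_\lambda$, so that $\ell_1=(X-x_\lambda)/A''(\theta_\lambda)$. Conditioning the posterior on this neighborhood changes the moments above by exponentially small amounts. The same is true of $r$, by (2) and a coupling.

By Taylor's formula, the conditioned predictive law is $(1+g)P$, where
$$
ng=\Big(y+\frac{\pi'}{\pi}(\theta_\lambda)\Big)\ell_1+\frac{A''(\theta_\lambda)}2\,\ell_2+o(1+|y|)\quad\text{in }L^{2p}(P).
$$
Now (8) proves the expansion with $a=\mathcal D(\ell_1)$. We have $a>0$ because $E_P[\ell_1;X\le x]<0$ whenever $0<F(x)<1$, and $w^*>0$ near zero. ∎

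*Proof of Theorem 2.* The formula for $\bar s_1$ follows from Lemmas 1 and 4.

**Step 1: a bound uniform in $T$.** Write $s=nx_\lambda+y$. Lemma 4, together with the monotonicity and boundedness of $r$, gives $K_2$ such that
$$
r(n,s)-\lambda\le K_2\min\{(1+y_+)/n,\,1\}
$$
for all $y$ and large $n$. Here $x^\dagger=u(\min\Theta)\le\lambda<x_\lambda$, so Lemma 3 applies with $x_0=x_\lambda$. Set $B=4K_2/c$ and $D_0=\max\{1,4K_0/c\}$. Choose $D\ge D_0$ with $a(D_0-D-b)<-BK_0$.

If $y+D\ge D_0$ and $n$ is large, half of the negative term in (5) offsets $r-\lambda$, and the other half offsets $BK_0/n$. If $y+D<D_0$, then $r-\lambda\le-BK_0/n$ for large $n$, by Lemmas 1 and 4. In both cases,
$$
U\big(X-\lambda+B\Psi(n+1,s+D+X)\big)\le B\Psi(n,s+D).
$$
By induction on $T$, for all large $n$, all $y$, and all $T\le\infty$,
$$
nV_T(n,nx_\lambda+y)\le BK_0(y+D)_+^2. \tag{9}
$$
By (2) and dominated convergence, (4) also holds for $T=\infty$.

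**Step 2: the limiting recursion.** Define
$$
c_{T,n}(y):=\frac naC_T(n,nx_\lambda+b+y),\qquad v_{T,n}:=(c_{T,n})_+,\qquad v_{0,n}:=0.
$$
Fix $T\le\infty$, let $y_n\to y$, and consider the state $s=nx_\lambda+b+y_n$. Let $w_n$ attain the minimum in (3) for $X$, and let $w_n'$ attain it for $X+V'$, where $V':=V_T(n+1,s+X)$. Then
$$
r-\lambda+E^{w_n'}V'\le C_{T+1}(n,s)\le r-\lambda+E^{w_n}V'. \tag{10}
$$
The predictive quantile functions converge to $F^{-1}$, pointwise and in $L^p$. By (9), $\|V'\|_p=O(1/n)$. Hence both $w_n$ and $w_n'$ satisfy (7).

After multiplication by $n$, the integrands in (10) are uniformly integrable on $(0,1)$. Indeed, the weights are bounded in $L^q$, and by (9) the other factor is bounded in $L^k$ for every finite $k$.

Let $\bar c(y)$ be the upper limit of $c_{\infty,n}(y')$, and $\underline c_T(y)$ the lower limit of $c_{T,n}(y')$, as $n\to\infty$ and $y'\to y$. Lemma 4 and Fatou's lemma, applied in both directions to (10), give
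$$
\bar c(y)\le y+E\,\bar c(y+R_1)_+,\qquad \underline c_{T+1}(y)\ge y+E\,\underline c_T(y+R_1)_+,\qquad\underline c_1(y)=y.
$$
Define $\chi_1(y):=y$ and $\chi_{T+1}(y):=y+E\chi_T(y+R_1)_+$. By induction,
$$
\chi_T(y)\le\underline c_T(y)\le\bar c(y)\le\chi_T(y)+E\,\bar c(y+R_T)_+. \tag{11}
$$
The step $R_1$ has negative mean and an exponential moment, so $Ee^{tR_1}<1$ for some $t>0$. Together with (9), this shows that the last term in (11) tends to zero. Hence $\chi_T\uparrow\chi:=\bar c$, and
$$
\chi(y)=y+E\chi(y+R_1)_+. \tag{12}
$$

**Step 3: the zero of $\chi$.** The function $\chi$ is finite and convex, and $\chi(y)-y$ is increasing. So $\chi$ changes sign at a unique zero $y^*$. Let $\tau:=\min\{k\ge1:R_k\le0\}$. Iterating (12) gives
$$
0=E\sum_{k<\min\{\tau,T\}}(y^*+R_k)+E[\chi(y^*+R_T);\tau>T].
$$
The last term tends to zero, as in Step 2. The regenerative formula for the maximum of a random walk with negative drift [19, Ch. VIII] states that $E\tau<\infty$ and
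$$
E\sum_{k<\tau}R_k=E\tau\cdot E\max_{k\ge0}R_k.
$$
Thus $y^*=-\gamma$.

If $y<-\gamma$, then $\bar c(y)<0$, so $c_{T,n}(y)<0$ for all $T$ and large $n$. If $y>-\gamma$, then $\chi_{T_0}(y)>0$ for some $T_0$. By (11) and Lemma 1, $c_{T,n}(y)>0$ for all $T\ge T_0$ and large $n$. ∎

Step 3 is a discrete, undiscounted version of the index computation for Lévy bandits by Kaspi and Mandelbaum [20].

**Example 2.** Take unit-variance Gaussian rewards and $\rho=\mathrm{CVaR}_\alpha$, the mean of the worst $\alpha$-tail, with $\alpha\in(0,1)$. The steps of $R_k$ are standard normal variables conditioned to lie below their $\alpha$-quantile. Hence $\gamma=0$ iff $\alpha\le1/2$. The one-step look-ahead limit is asymptotically exact precisely in this range. □

### B. Gaussian Priors

Let $P_\theta=N(\theta,1)$ and let the prior be Gaussian. We absorb the prior into the state, so that $n>0$ is real and the posterior is $N(s/n,1/n)$. Then $X=s/n+\sqrt{1+1/n}\,\xi$ with $\xi$ standard normal, and Lemma 1 remains valid. Define the undiscounted index
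$$
G(n,s):=\sup\{\lambda:C_\infty(n,s)>0\}.
$$
Under risk neutrality it is $+\infty$. Recall that $\kappa=\rho(\xi)$.

**Assumption 4.** $1-\varepsilon\le w\le1+\varepsilon$ for all $w\in\mathcal W$, where $\varepsilon\le1/4$.

**Theorem 3.** In the Gaussian model, under Assumptions 1 and 4, for all $n>0$ and $s\in\mathbb R$,
$$
\Big|G(n,s)-\Big(\frac sn-\kappa+\frac1{2\kappa n}\Big)\Big|\le\frac{3+\varepsilon/\kappa}{n}.
$$

*Proof.* **Step 1: exponential moments.** For increasing functions $f$ and $\tilde f$ of $\xi$ with equal means, (3) gives $|U(f)-U(\tilde f)|\le\varepsilon E|f-\tilde f|$. In particular, $\kappa\le\varepsilon$.

For $t>0$, let $L_t:=e^{t\xi-t^2/2}$. The first two derivatives of the normal density have $L^1$ norms below one. Taylor's formula therefore gives $E|L_t-1|\le t$ and $E|L_t-1-t\xi|\le t^2/2$. Hence $d:=1-U(L_t)$ satisfies
$$
0\le d\le\varepsilon\min\{1,t\},\qquad |d-\kappa t|\le\varepsilon t^2/2.
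$$
Using $-d-d^2\le\log(1-d)\le-d$, we obtain
$$
-\kappa t+(1-2\varepsilon)\frac{t^2}2\le\log U(e^{t\xi})\le-\kappa t+(1+\varepsilon)\frac{t^2}2. \tag{13}
$$

For a constant $B$, define
$$
g:=\frac{s+B}{n}-\lambda-\kappa,\qquad M:=\kappa n\,e^{g/\kappa},\qquad Y:=s+B-n\lambda.
$$
Then
$$
H:=M-Y=\kappa n\,h(g/\kappa)\ge0,\qquad h(z):=e^z-1-z.
$$
Primes will denote values at the next state. With $\sigma:=(n(n+1))^{-1/2}$, we have
$$
Y'=Y+X-\lambda,\qquad g'=g+\sigma\xi-B\sigma^2,
$$
and
$$
\log\frac{U(M')}{M}=\log\Big(1+\frac1n\Big)+\log U(e^{\sigma\xi/\kappa})-\frac{B\sigma^2}{\kappa}.
$$
Since $\sigma-\sigma^2\le\log(1+1/n)\le\sigma$, (13) yields
$$
U(M')\le M\ \text{ if }B=B^+:=\frac{1+\varepsilon}{2\kappa},\qquad
U(M')\ge M\ \text{ if }B=B^-:=\frac{1-2\varepsilon}{2\kappa}-\kappa. \tag{14}
$$
Note that $0<B^-\le1/(2\kappa)$.

**Step 2: upper bound.** Take $B=B^+$. If $V_T\le H$ at all states, then
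$$
C_{T+1}\le U(X-\lambda+H')=U(M')-Y\le H.
$$
By induction, $C_\infty\le H$. Choosing $\lambda$ so that $g=0$ gives $C_\infty\le0$. Hence $G\le(s+B^+)/n-\kappa$.

**Step 3: two estimates for the lower bound.** Take $B=B^-$. For $L>0$, let $\psi_L(x):=x-x^2/(4L)$ on $[0,2L]$ and $\psi_L(x):=L$ beyond. This function is increasing, and
$$
x-x^2/(4L)\le\psi_L(x)\le\min\{x,L\}.
$$

Fix $w\in\mathcal W$, and put $t=\sigma/\kappa$ and $Z=L_t/E^wL_t$. By (14), $E^wM'\ge M$, so $M'\ge MZ$. Moreover, $E^wZ=1$ and
$$
E^wZ^2\le1+\frac{1+\varepsilon}{(1-\varepsilon)^2}(e^{t^2}-1)\le e^{3t^2}.
$$
With $L'=e^{3t^2}L$, it follows that
$$
E^w\psi_{L'}(M')\ge E^w\psi_{L'}(MZ)\ge\psi_L(M). \tag{15}
$$
The last inequality holds for $M\le2L$ by the quadratic lower bound, and for larger $M$ by monotonicity.

Next suppose $g>0$. The event $\{g'\le0\}$ is $\{\xi\le z\}$, where $z=B\sigma-g/\sigma<B\sigma$. On this event,
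$$
-g'\le B\sigma^2+\sigma\zeta,\qquad\zeta:=(\min\{z,0\}-\xi)_+.
$$
The undershoot of a standard normal variable below a nonpositive level is, conditionally, stochastically smaller than $|\xi|$. Hence $E\zeta^2\le\Pr(\xi\le z)$, and Assumption 4 gives $E^w\zeta^2\le2E^w\mathbf 1\{\xi\le z\}$.

Also, $h(-y_1-y_2)\le y_1+y_2^2/2$ for $y_1,y_2\ge0$. Therefore $H'\le(B+\zeta^2/(2\kappa))/n$ on $\{g'\le0\}$, and
$$
E^w\big[H'\mathbf 1\{g'\le0\}\big]\le\frac3{2\kappa n}\,E^w\mathbf 1\{g'\le0\}. \tag{16}
$$

**Step 4: lower bound.** Fix $n_0>0$ and a horizon $T$. Set
$$
n_1=n_0+T,\qquad L(n)=\kappa n_1e^{-3/(\kappa^2n)},\qquad C_0:=0.
$$
We show by backward induction over $n=n_1,n_1-1,\dots,n_0$ that
$$
Y+C_{n_1-n}\ge\psi_{L(n)}(M)-\frac3{2\kappa n_0}\qquad\text{whenever }g>0. \tag{17}
$$
*Base case:* At $n=n_1$, we have $Y=n_1(\kappa+g)\ge L(n_1)$.

*Inductive step:* By (3) and (4), the left side of (17) equals $E^w(Y'+V')$ for some $w\in\mathcal W$, where $V'$ is the next-period value. On $\{g'>0\}$, use the induction hypothesis. On $\{g'\le0\}$, use
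$$
Y'+V'\ge M'-H'\ge\psi_{L(n+1)}(M')-H'.
$$
Since $L(n+1)=e^{3t^2}L(n)$, (15) and (16) give (17).

Letting $T\to\infty$ in (17) at $n=n_0$ shows that $C_\infty\ge H-3/(2\kappa n)$ at every state with $g>0$. Choose $\lambda$ so that $g=2/n$. Then $H\ge ng^2/(2\kappa)=2/(\kappa n)$, so $C_\infty>0$. Hence $G\ge(s+B^--2)/n-\kappa$. Together with Step 2, this proves the theorem. ∎

Step 2 bounds the payoff by a supermartingale that touches it, a device due to Beibel and Lerche [21].

**Example 3.** For the mean–semideviation $\rho(Z)=EZ+c\,E(Z-EZ)_+$ with $0<c\le1/4$, we may take $\varepsilon=c$, and $\kappa=c/\sqrt{2\pi}$. The error in Theorem 3 is below $6/n$ for all such $c$, whereas the exploration bonus $1/(2\kappa n)$ grows without bound as $c\downarrow0$. □

**Remark 1.** The quantity $s/n+1/(2\kappa n)$ equals $\kappa\log Ee^{\theta/\kappa}$ under the posterior. A patient risk-averse decision-maker thus acts approximately like a myopic one who is risk-*seeking* in the parameter. The same form occurs in reward-biased maximum likelihood [22], where the bias is chosen by the designer and grows with time.

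## V. Optimality of Index Policies

We now allow several independent projects, one of which is operated in each period, and a discount factor $\beta\in(0,1)$.

**Definition 2.** A *monotone project* has states $(n,s)$. When operated, it draws a real variable $X\sim Q_{n,s}$, pays $a_n(s,X)$, and moves to $(n+1,b_n(s,X))$. Here $Q_{n,s}$ is stochastically increasing in $s$, and $a_n$ and $b_n$ are increasing in both arguments.

We consider monotone projects with bounded payments, as well as the Bayesian projects above. Action values are the limits, as $T\to\infty$, of those in the recursion
$$
J_0=0,\qquad J_{T+1}=\max_iU\big(\text{payment of project }i+\beta J_T(\text{next state})\big).
$$
An *optimal index rule* assigns a number to each state of each project so that, in every finite collection, operating any project with the largest number is optimal.

**Theorem 4.** Let Assumption 1 hold and fix $\beta\in(0,1)$. An optimal index rule exists for the bounded monotone projects iff $\rho$ is comonotone. In that case the rule extends to the Bayesian projects of Sections II-B and IV-B.

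*Proof.* **Sufficiency.** We use the minimal-element reduction of [1], [5]. Let $w^*$ attain the minimum in (1) for all $Z$. By induction, $J_T$ is increasing in the $s$-coordinate of every project. Each argument of $U$ is therefore an increasing function of a single variable $X$, and $U$ may be replaced by $E^{w^*}$.

The recursion is then that of a risk-neutral bandit with independent, distorted projects. The Gittins rule is optimal for independent projects whose discounted absolute rewards have a finite expected sum [3], [23]. This condition holds here: the distorted mean absolute reward at the $k$th operation is bounded, or is $O(\log k)$ for a Gaussian prior.

**Necessity.** For a random variable $X$ with values in $[0,1]$, let $\mathsf A_X$ be the project that pays $1$ and reveals $X$ at its first operation, and pays $X$ at each later one. In the pair $\{\mathsf A_X,\mathsf A_Y\}$, starting with $\mathsf A_X$ has value
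$$
1+\beta+\frac{\beta^2}{1-\beta}\,U_XU_Y(X\vee Y),
$$
where a subscript indicates the variable being evaluated. Starting with $\mathsf A_Y$ reverses the two evaluations.

Suppose the two values differ, say in favor of $\mathsf A_Y$. Raise the first payment of $\mathsf A_X$ to $1+2\eta$, and let $\mathsf B$ pay $1+\eta$ forever. For small $\eta>0$, the unique optimal first choices are $\mathsf A_X$ against $\mathsf B$, then $\mathsf B$ against $\mathsf A_Y$, and $\mathsf A_Y$ against $\mathsf A_X$. No index rule produces this cycle. An optimal index rule therefore forces
$$
U_XU_Y(X\vee Y)=U_YU_X(X\vee Y).
$$
By translation and scaling, this holds for all bounded $X$ and $Y$.

By (2), there is an event $\mathcal E$ with $\alpha:=U(\mathbf 1_{\mathcal E})\in(0,1)$. Let $Y$ equal $a$ on $\mathcal E$ and a sufficiently low constant elsewhere. Then
$$
U\big((1-\alpha)X+\alpha(X\vee a)\big)=(1-\alpha)U(X)+\alpha U(X\vee a). \tag{18}
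$$

Let $w^*$ attain the minimum in (1) for a uniform variable. Let $\mathcal K$ be the set of increasing $Z\in L^p(0,1)$ with $U(Z)=\int Zw^*$. It is a closed convex cone containing the constants and the identity function. For bounded $Z\in\mathcal K$, apply (18) to
$$
X=a+(Z-a)_+-(1-\alpha)^{-1}(a-Z)_+.
$$
The left side of (18) is then $U(Z)$. Since $U(\cdot)\le\int(\cdot)\,w^*$ on increasing functions, both $X$ and $X\vee a=Z\vee a$ belong to $\mathcal K$.

Repeat the argument with $X$ in place of $Z$. After $j$ repetitions, translation, and rescaling, we find $(1-\alpha)^j(Z-a)_+-(a-Z)_+\in\mathcal K$. Letting $j\to\infty$ shows that $Z\wedge a\in\mathcal K$.

Thus $\mathcal K$ contains all ramps $(t\vee a)\wedge a'$. It therefore contains all indicators of upper intervals, and hence all increasing functions in $L^p$. So $\rho$ is comonotone. ∎

The commutation identity is a form of Segal's order indifference [24], which he related to rank-dependent preferences.

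Theorems 3 and 4 together determine which project is chosen in the long run when risk aversion is weak.

**Corollary 1.** Let $\rho=(1-c)E+c\rho_0$, where $\rho_0\ne E$ is comonotone with a bounded worst-case density. Consider finitely many unit-variance Gaussian projects with fixed Gaussian priors and true means $\theta_i=\theta+\kappa d_i$, where $\theta$ and the $d_i$ are fixed. Let $P_i(c,\beta)$ be the probability that the index policy of Theorem 4 operates project $i$ in all but finitely many periods. Then
$$
\lim_{c\downarrow0}\ \limsup_{\beta\uparrow1}\Big|P_i(c,\beta)-\Pr\Big(d_i-e_i>\max_{j\ne i}(d_j-e_j)\Big)\Big|=0,
$$
where the $e_j$ are independent standard exponential variables.

*Proof.* The discounted index $G_\beta$ is the break-even value of $\lambda$, over all horizons, when $V_T$ is replaced by $\beta V_T$ inside $U$ in (4). Each finite-horizon value is continuous and increasing in $\beta$. Hence $r\le G_\beta\uparrow G$ as $\beta\uparrow1$.

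Let $I_i^\beta$ and $I_i$ be the infima of $G_\beta$ and $G$ along the entire reward sequence of project $i$. Both $r$ and $G$ tend a.s. to $\theta_i-\kappa$ along this sequence. It follows that $I_i^\beta\uparrow I_i\le\theta_i-\kappa$. If $I_i^\beta>\max_{j\ne i}I_j^\beta$, every other project is operated finitely often, since it is never chosen again once its index falls below $I_i^\beta$.

Assumption 4 holds for small $c$ with $\varepsilon/\kappa$ constant. Fix $x>0$. By Theorem 3, the event $\{I_i<\theta_i-\kappa-\kappa x\}$ lies between two events of the following form: a random walk with $N(\kappa x,1)$ steps ever falls below $-z$, where $z=1/(2\kappa)+O(1)$. Optional stopping of the exponential martingale, with the undershoot bound used for (16), places the probability of such an event between
$$
e^{-2\kappa xz}/Ee^{2\kappa x|\xi|}\qquad\text{and}\qquad e^{-2\kappa xz}.
$$
Both bounds tend to $e^{-x}$ as $c\downarrow0$.

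The independent variables $(\theta_i-\kappa-I_i)/\kappa$ therefore converge in law to the $e_i$. This gives the required lower limit for each $P_i$. The limits sum to one and $\sum_iP_i\le1$, so the upper limits follow. ∎

The limit is the exponomial choice law of [25]. With two projects whose means differ by $\kappa d$, $d>0$, the worse project is retained forever with limiting probability $\frac12e^{-d}$.

## VI. Conclusions

Nested coherent risk keeps the control limit form of Bayesian stopping policies but changes where the limits lie. For exponential families with compactly supported priors, self-confirming parameters determine, outside boundary cases, whether a long horizon has unbounded value. Under Assumption 3, experimentation shifts the control limit asymptotically by a constant, the mean maximum of a worst-case random walk. For Gaussian priors and worst-case densities close to one, the exploration bonus is approximately $1/(2\kappa n)$ at every state. For monotone projects, single-project indices solve the discounted allocation problem exactly when the risk measure is comonotone. The boundary cases of Theorem 1, and the analogue of Theorem 2 for discrete rewards or several worst-case laws, are not settled here.
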